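\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Dun}{\Delta^{\mathrm{un}}}

\title{The Limits of Summary Statistics for Importance Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gopalan, Reingold, Sharan and Wieder proposed the sandwiching bounds as a test of whether importance weights for a target $R$ and a prior $P$ are complete and sound on every set in a class. They showed that MaxEnt can fail this test, and gave an adaptive algorithm that passes it. We show that the failure is shared by every method that sees $R$ through a small, fixed list of statistics, and we determine its size.

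Suppose the class has $n$ sets, and we are given all of $P$ and the exact $R$-probability of every intersection of at most $k$ sets. The best factor within which sandwiching can be guaranteed is $\exp(\Theta(n/k^2))$ for $2\le k\le\sqrt n$, and $1+\exp(-\Theta(k^2/n))$ for $\sqrt n\ll k<n$. If the weights need not define a distribution, the first bound drops to $\Theta(\sqrt n/k)$. Other statistics are not much better than marginals. Any constant factor requires $2^{\Omega(\sqrt n)}$ of them, even on instances with bounded true weights, where polynomially many adaptively chosen statistics suffice.

Our main tool is an exact formula for the best soundness guarantee that a list of statistics permits. It is the reciprocal of the total mass that the statistics can certify in the layers of a decision list over the class.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a health agency reports on a population $R$ by publishing tables: the prevalence of each of $n$ conditions, of each pair of conditions, perhaps of each triple. An analyst holds a prior $P$ and wants to know where $R$ departs from it. She would like the importance weights $w^*(x)=R(x)/P(x)$, but must settle for weights $w$ computed from $P$ and the tables. Raking \cite{DS40}, MaxEnt \cite{DPS07} and entropy balancing \cite{Hai12} all work this way. How detailed must the tables be before she can trust her weights on each of the $n$ conditions?

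\subsection{Sandwiching and the MaxEnt Gap}

We use the criterion of Gopalan, Reingold, Sharan and Wieder \cite{GRSW21}. For every set $C$ in a class $\mC$, their {\bf sandwiching bounds} require
\begin{equation}\label{eq:sandwich}
\frac{R(C)}{P(C)}\ \le\ \E_{R|_C}[w]\ \le\ \E_{R|_C}[w^*].
\end{equation}
The left inequality is {\bf completeness}: a set that has become more common gets large weights. The right inequality is {\bf soundness}: the weights on a set are not overstated.

Theorem 2.2 of \cite{GRSW21} shows that MaxEnt, fitted to the numbers $R(C)$, can violate either inequality by any constant factor. In their examples the factor is a small power of $|\mC|$. They then obtain sandwiching from a multicalibrated partition, built by an algorithm that returns to $R$ many times with new questions.

Those examples concern one objective and one list of constraints. They leave open whether another objective, or a few interaction terms, would repair MaxEnt. There was some reason to expect so. Sandwiching follows from multicalibration of degree two \cite{GKSZ22}, and soundness for $\log w$ follows from matching the numbers $R(C)$ alone \cite{GNR22}.

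We therefore allow an arbitrary {\bf rule}. It knows $P$ in full, receives the exact $R$-expectations of a fixed list of functions, and may compute for as long as it likes.

\subsection{Layers and Certified Mass}

Put the sets of $\mC$ in some order, and assign each point to the first set that contains it. This cuts the domain into {\bf layers}. For each layer, take the smallest mass that is consistent with the published statistics, and add these numbers. We call the worst case of this sum the {\bf certified mass} $\kappa$. It is $1$ if the statistics determine $R$. It can be much smaller, because different layers may be emptied by different consistent targets.

We prove that the best possible soundness factor is exactly $1/\kappa$. For a suitable prior, a sound rule can give a layer no more than its certified mass, yet it has a full unit of mass to distribute. Conversely, a minimax argument produces weights that meet this limit.

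For $k$-way marginals this leads to a question about polynomials. Linial and Nisan \cite{LN90} showed that such marginals determine the probability of a union within a factor $O(n/k^2)$ when $k\le\sqrt n$. For layers the uncertainty compounds: every $O(k^2)$ sets halve the certified mass.

\subsection{Summary of Our Contributions}

\begin{enumerate}
\item For every class and every list of statistics, the optimal soundness factor is $1/\kappa$ (Theorem~\ref{thm:exact}).
\item From $k$-way marginals, the optimal sandwiching factor is $\exp(\Theta(n/k^2))$ for $2\le k\le\sqrt n$, and $1+\exp(-\Theta(k^2/n))$ for $\sqrt n\ll k<n$ (Theorem~\ref{thm:marginals}). Rules that match every $R(C)$, such as MaxEnt with $k$-way interactions, have no finite factor once $n\gg k^2\log k$ (Corollary~\ref{cor:maxent}).
\item If $wP$ need not be a distribution, the optimal factor is $\Theta(\sqrt n/k)$ for $2\le k\le\sqrt n$ (Theorem~\ref{thm:un}). Normalization is thus exponentially costly, but a constant factor needs $k=\Theta(\sqrt n)$ in both cases.
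\item For arbitrary statistics, we determine the logarithm of the number required up to a factor $O(\log n)$, over a wide range of sandwiching factors (Theorem~\ref{thm:any}). A constant factor needs $2^{\Omega(\sqrt n)}$ statistics even when $w^*$ is bounded (Theorem~\ref{thm:tame}). Hence the adaptivity in the algorithm of \cite{GRSW21} cannot be removed at polynomial cost.
\end{enumerate}

{\bf Scope: } The statistics may depend on $\mC$, but they are fixed before the prior, as published tables are. The factor $\exp(\Omega(n/k^2))$ uses highly skewed priors. The lower bounds in Theorems~\ref{thm:un} and~\ref{thm:tame} use only polynomially bounded weights. Our upper bounds serve to show tightness, and we do not claim that their rules are efficient.

\subsection*{Outline of this Paper}

Section~\ref{sec:def} sets up the model, and Section~\ref{sec:exact} proves the exact formula. Section~\ref{sec:marginals} evaluates it for marginals. Section~\ref{sec:un} treats unnormalized weights, and Section~\ref{sec:any} treats arbitrary statistics. Section~\ref{sec:related} discusses further related work. Two lemmas from Section~\ref{sec:un} are proved in Appendices~\ref{app:gap} and~\ref{app:proofs}.

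\section{Summaries and Rules}\label{sec:def}

The domain $\X$ is finite. The class $\mC$ consists of $n$ subsets of $\X$, not necessarily distinct, together with $\X$ itself. We put $N=n+1$. An \emph{instance} is a pair of distributions $(P,R)$ in which the support of $R$ lies inside that of $P$. Ratios such as $w^*=R/P$ are taken to be $0$ outside the support of $P$. We write $\pt_a$ for the unit mass at $a$. All constants hidden by asymptotic notation are absolute.

\begin{definition}
A function $w:\X\to[0,\infty)$ is \emph{$B$-complete}, respectively \emph{$B$-sound}, for $(P,R)$ if every $C\in\mC$ with $R(C)>0$ satisfies
\[
\E_R[\one_Cw]\ \ge\ \frac1B\cdot\frac{R(C)^2}{P(C)},\qquad\text{respectively}\qquad \E_R[\one_Cw]\ \le\ B\,\E_R[\one_Cw^*].
\]
It is \emph{$B$-sandwiching} if it is both, and \emph{normalized} if $\E_P[w]=1$.
\end{definition}

Dividing by $R(C)$ shows that the case $B=1$ is Equation~\eqref{eq:sandwich}.

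\begin{definition}
Let $V$ be a linear space of real functions on $\X$ that contains the constants. The \emph{summary} of a measure $R$ is the map $\phi\mapsto\sum_xR(x)\phi(x)$ on $V$. We write $R\equiv_VR'$ if two measures have the same summary. A \emph{rule for $V$} maps $P$ and the summary of $R$ to a function $w\ge0$. A rule is normalized, $B$-sound or $B$-sandwiching if its output is so on every instance.
\end{definition}

A list of $m$ statistics gives a space of dimension at most $m+1$. All our conditions are linear in $w$, so a randomized rule that meets them in expectation can be replaced by its mean.

The \emph{$k$-way marginals} form the space $V_k$ of polynomials of degree at most $k$ in the indicators $\one_C$. We abbreviate $\equiv_{V_k}$ to $\equiv_k$. Let $\Delta(n,k)$ be the infimum of those $B$ for which every class of $n$ sets has a normalized $B$-sandwiching rule for $V_k$. Define $\Dun(n,k)$ in the same way without normalization. Instances with $R=P$ show that both are at least $1$.

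\section{Certified Mass Determines Soundness}\label{sec:exact}

\begin{definition}
An ordering $D_1,\dots,D_N$ of $\mC$ partitions $\X$ into the \emph{layers} $F_j=D_j\setminus\bigcup_{i<j}D_i$. The \emph{certified mass} of $V$ is
\[
\kappa(V)=\min\ \sum_{j=1}^NR_j(F_j),
\]
where the minimum is over all orderings and all distributions $R_1\equiv_V\dots\equiv_VR_N$. We write $\bar\kappa(V)$ for the maximum of the same sum.
\end{definition}

Taking all $R_j$ equal gives $\kappa\le1\le\bar\kappa$. This section proves the following characterization.

\begin{theorem}\label{thm:exact}
A normalized $B$-sound rule for $V$ exists if and only if $B\,\kappa(V)\ge1$.
\end{theorem}

We use one lemma for each direction.

\begin{lemma}\label{lem:layers}
Fix a $B$-sound rule for $V$, an ordering, and distributions $R_1\equiv_V\dots\equiv_VR_N$. For $0<\theta<1$ let $R_j'=(1-\theta)R_j+\theta\cdot\mathrm{Unif}(\X)$. There is a prior $P$ such that, if $w$ is the rule's output on $P$ and the common summary of the $R'_j$, then $Q=wP$ satisfies
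\[
Q(F_j)\le B\bigl(R_j(F_j)+\theta+\theta|\X|\bigr)\qquad\text{for all }j.
\]
\end{lemma}
\begin{proof}
Let $\lambda=\theta^2$. For $x\in F_j$ set $P(x)=\lambda^jR'_j(x)/Z$, where $Z$ is the normalizing constant. Consider the target $R'_j$ and the set $D_j$. Since $F_j\subseteq D_j$,
\[
\E_{R'_j}[\one_{D_j}w]\ \ge\ \sum_{x\in F_j}\frac{R'_j(x)Q(x)}{P(x)}\ =\ Z\lambda^{-j}Q(F_j).
\]
Every $x\in D_j\setminus F_j$ lies in an earlier layer, and so has $P(x)\ge\lambda^{j-1}\theta/(Z|\X|)$. Therefore
\[
\E_{R'_j}[\one_{D_j}w^*]\ =\ \sum_{x\in D_j}\frac{R'_j(x)^2}{P(x)}\ \le\ Z\lambda^{-j}\Bigl(R'_j(F_j)+\frac{\lambda|\X|}{\theta}\Bigr).
\]
Now apply soundness and $R'_j(F_j)\le R_j(F_j)+\theta$.
\end{proof}

For the converse, fix $P$ and a summary. Let $\mK$ be the polytope of all targets for $P$ that have this summary. A \emph{patchwork} is a measure $\sum_j\one_{F_j}R_j$, for some ordering and some $R_1,\dots,R_N\in\mK$. The next lemma achieves a one-sided form of the degree-two condition of \cite{GKSZ22} for all of $\mK$ at once.

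\begin{lemma}\label{lem:patch}
There is a convex combination $Q$ of patchworks such that $w=Q/P$ satisfies
\begin{equation}\label{eq:chain}
\frac{Q(C)^2}{P(C)}\ \le\ \E_P[\one_Cw^2]\ \le\ \E_R[\one_Cw]\ \le\ \E_R[\one_Cw^*]
\end{equation}
for all $R\in\mK$ and all $C\in\mC$ with $P(C)>0$, where $w^*=R/P$.
\end{lemma}
\begin{proof}
We begin with the middle inequality. For a distribution $\gamma$ on pairs $(C,R)$, where $R$ is a vertex of $\mK$, let
\[
G(Q,\gamma)=\sum_{C,R}\gamma(C,R)\bigl(\E_R[\one_Cw]-\E_P[\one_Cw^2]\bigr).
\]
This function is continuous, concave in $Q$ and linear in $\gamma$, and the convex hull of the patchworks is compact. By the minimax theorem, it suffices to find for each $\gamma$ some $Q$ in this hull with $G(Q,\gamma)\ge0$. By continuity we may assume that $\gamma$ has full support.

Let $a_C>0$ be the probability of $C$ under $\gamma$, and let $R_C\in\mK$ be the mean of $R$ given $C$. Put
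\[
Q(x)=\frac{\sum_{C\ni x}a_CR_C(x)}{\sum_{C\ni x}a_C}.
\]
Then $G(Q,\gamma)=\sum_xw(x)\sum_{C\ni x}a_C(R_C(x)-Q(x))=0$. To see that $Q$ lies in the hull, order $\mC$ by independent exponential clocks with rates $a_C$, and use $R_C$ on the layer of $C$. A point $x\in C$ falls in that layer with probability $a_C/\sum_{C'\ni x}a_{C'}$. Hence the expected patchwork is $Q$.

The first inequality in \eqref{eq:chain} is Cauchy--Schwarz. The last follows from the middle one, since
\[
2\,\E_R[\one_Cw]=2\,\E_P[\one_Cww^*]\le\E_P[\one_Cw^2]+\E_P[\one_C(w^*)^2]\le\E_R[\one_Cw]+\E_R[\one_Cw^*].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Given a normalized $B$-sound rule, apply Lemma~\ref{lem:layers} to a minimizer in the definition of $\kappa(V)$. Summing over $j$ and letting $\theta\to0$ gives $1\le B\kappa(V)$.

Conversely, the weights of Lemma~\ref{lem:patch} depend only on $P$ and the summary, and they are $1$-sound. Every patchwork has mass at least $\kappa(V)$, and hence so does $Q$. Thus $w/Q(\X)$ is normalized and $(1/\kappa(V))$-sound.
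\end{proof}

For marginals, the same weights are also complete. Write $\kappa(n,k)$ and $\bar\kappa(n,k)$ for $\kappa(V_k)$ and $\bar\kappa(V_k)$ on the cube $\{0,1\}^n$ with the sets $C_i=\{x_i=1\}$. The cube is the worst case for both quantities, since we can replace each point of any domain by its membership vector.

\begin{corollary}\label{cor:reduce}
For $k\ge2$ we have $\ \dfrac1{\kappa(n,k)}\le\Delta(n,k)\le\dfrac{\bar\kappa(n,k-1)}{\kappa(n,k-1)^2}$.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:exact}. For the upper bound, note that all $R\in\mK$ give $C$ the same mass. If this mass is positive, their conditionals $R|_C$ have the same $(k-1)$-way marginals. So every patchwork, and hence the measure $Q$ of Lemma~\ref{lem:patch}, satisfies
\[
\kappa(n,k-1)R(C)\le Q(C)\le\bar\kappa(n,k-1)R(C).
\]
This includes the case $C=\X$. Substitute into \eqref{eq:chain} and divide $w$ by $Q(\X)$.
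\end{proof}

\section{Tight Bounds for Marginals}\label{sec:marginals}

\begin{theorem}\label{thm:marginals}
There are constants $c,c'>0$ such that
\begin{align*}
c\,n/k^2\ \le\ \ln\Delta(n,k)\ &\le\ c'\,n/k^2&&\text{for }2\le k\le\sqrt n,\\
c\,e^{-c'k^2/n}\ \le\ \ln\Delta(n,k)\ &\le\ c'e^{-ck^2/n}&&\text{for }\sqrt n\le k<n.
\end{align*}
The lower bounds hold even if only soundness is required.
\end{theorem}

We rely on the known approximate degree of OR.

\begin{fact}[\cite{BCWZ99}; see also \cite{Wol08}]\label{fact:or}
For $2^{-s}\le\eps\le1/3$, the least degree of a real polynomial that is within $\eps$ of $\mathrm{OR}$ everywhere on $\{0,1\}^s$ is $\Theta(\sqrt{s\log(1/\eps)})$.
\end{fact}

The upper bound also holds for smaller $\eps$, because OR has degree $s$.

\subsection{Hiding Mass}

For $k<s$, let $\eps(s,k)$ be the least error with which degree $k$ approximates OR on $s$ bits. By linear programming duality there is a function $\psi$, orthogonal to all polynomials of degree at most $k$, with $\|\psi\|_1=1$ and $\psi(0)=\eps(s,k)$. Doubling its positive and negative parts gives distributions
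\begin{equation}\label{eq:pair}
\mu_0\equiv_k\mu_1\qquad\text{with}\qquad\mu_0(0)=2\eps(s,k),\quad\mu_1(0)=0.
\end{equation}

\begin{lemma}\label{lem:small}
For $k<n$ we have $\kappa(n,k)\le1-e^{-O(1+k^2/n)}$.
\end{lemma}
\begin{proof}
Place $\X$ last, so that the last layer is $\{0\}$. Use $\mu_1$ on that layer and $\mu_0$ on all the others. The sum is $1-2\eps(n,k)$. Let $\eps=e^{-c_1(1+k^2/n)}$ for a large constant $c_1$. If $\eps\ge2^{-n}$, then $\eps(n,k)>\eps$ by Fact~\ref{fact:or}. Otherwise $\eps(n,k)\ge2^{-n}>\eps$, as we see by correlating with parity.
\end{proof}

For small $k$ we chain many copies of \eqref{eq:pair}. The construction is a counterpart, for measures, of Beigel's doubling argument for decision lists \cite{Bei94}.

\begin{lemma}\label{lem:cascade}
For each $k\ge1$ there is $\ell=O(k^2)$ such that $\kappa(n,k)\le2^{-\lfloor n/\ell\rfloor}$ for all $n$.
\end{lemma}
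\begin{proof}
Choose $\ell=O(k^2)$ with $\eps(\ell,k)>1/3$. Dividing \eqref{eq:pair} by $\mu_0(0)>2/3$ gives
\[
\pt_0+\alpha\ \equiv_k\ \beta,
\]
where $\alpha$ and $\beta$ are nonnegative measures on the nonzero strings in $\{0,1\}^\ell$, and $\alpha$ has mass at most $1/2$.

Form $r=\lfloor n/\ell\rfloor$ consecutive blocks of $\ell$ coordinates. Any remaining coordinates are $0$ under all our measures. For $0\le i\le r$, let $G_i$ be the set of strings that begin with exactly $i$ zero blocks, and let
\[
M_i=\pt_0^{\otimes i}\otimes\alpha^{\otimes(r-i)},\qquad M=\sum_{i=0}^rM_i.
\]
Each $M_i$ is supported on $G_i$. Thus $M(G_0)\le2^{-r}$, while $M$ has total mass at least $M_r(G_r)=1$. For $i\ge1$ we have
\[
M_{i-1}+M_i\ =\ \pt_0^{\otimes(i-1)}\otimes(\pt_0+\alpha)\otimes\alpha^{\otimes(r-i)}\ \equiv_k\ \pt_0^{\otimes(i-1)}\otimes\beta\otimes\alpha^{\otimes(r-i)}.
\]
The measure on the right is supported on $G_{i-1}$. Substituting it for $M_{i-1}+M_i$ in $M$ gives a nonnegative measure $M^{(i)}\equiv_kM$ with $M^{(i)}(G_i)=0$.

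Under the ordering $C_1,\dots,C_n,\X$, each layer lies inside one $G_i$. Use $M$ on the layers in $G_0$, and $M^{(i)}$ on the layers in $G_i$, all divided by their common total mass. The resulting sum is at most $2^{-r}$.
\end{proof}

\begin{corollary}\label{cor:maxent}
Let $k\ge2$ and $n\ge c_1k^2\log k$, for a large constant $c_1$. On the cube, a rule for $V_k$ that always satisfies $\E_P[\one_Cw]=R(C)$ for all $C\in\mC$ is not $B$-sound for any finite $B$.
\end{corollary}
\begin{proof}
Suppose it is, and apply Lemma~\ref{lem:layers} to the distributions just constructed. As $\theta\to0$ we get $Q(G_i)\to0$ for every $i\ge1$. Also $Q(G_0)\le\sum_{i\le\ell}Q(C_i)\le\ell(2^{-r}+\theta)$. Since $2^r>\ell$, this contradicts $Q(\X)=1$.
\end{proof}

\subsection{Certifying Mass}

Suppose that for every ordering there are polynomials $l_j,u_j$ of degree at most $d$ such that
\begin{equation}\label{eq:cert}
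l_j\le\one_{F_j}\le u_j,\qquad\sum_jl_j\ge a,\qquad\sum_ju_j\le b.
\end{equation}
Then $\kappa(n,d)\ge a$, because $\sum_jR_j(F_j)\ge\sum_j\E_{R_j}[l_j]=\E_{R_1}[\sum_jl_j]$. In the same way, $\bar\kappa(n,d)\le b$.

An \emph{$\eps$-detector} on $s$ bits is a polynomial that vanishes at $0$ and lies in $[1-\eps,1]$ on the rest of the cube. If $q$ approximates OR within $\eps/8$, then $(q-q(0))^2/(1+\eps/4)^2$ is an $\eps$-detector. So for $\eps\le1/4$ there are detectors of degree $O(\sqrt{s\log(1/\eps)})$. They give a polynomial version of minimum finding \cite{DH96}.

\begin{lemma}\label{lem:first}
For $0<\eps\le1/4$ there are nonnegative polynomials $p_1,\dots,p_s$ on $\{0,1\}^s$, of degree $O(\sqrt{s\log(1/\eps)})$, with the following properties: $\sum_jp_j\le1$; if $z_j=0$ then $p_j(z)=0$; and if the first $1$ of $z$ is in position $f$ then $p_f(z)\ge1-\eps$.
\end{lemma}
\begin{proof}
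Pad with zeros to a power of two, and run a random binary search. At step $i=1,2,\dots$, move to the left half of the current interval with probability given by an $\eps2^{-i}$-detector on that half. Otherwise move to the right half. Let $p_j$ be $z_j$ times the probability of ending at $j$. The search leaves the path to $f$ with probability at most $\sum_i\eps2^{-i}\le\eps$. The degree is at most $1+\sum_iO(\sqrt{s2^{-i}\log(2^i/\eps)})=O(\sqrt{s\log(1/\eps)})$.
\end{proof}

\begin{lemma}\label{lem:certify}
For $d\ge1$ we have $\kappa(n,d)\ge2^{-N}$ and $\bar\kappa(n,d)\le N$. Further, let $0<\eps\le1/4$, $1\le s\le N$ and $r=\lceil N/s\rceil$, and let $d\ge c_1\sqrt{s\log(1/\eps)}$ for a large constant $c_1$. Then $\kappa(n,d)\ge16^{-r}$ and $\bar\kappa(n,d)\le r/(1-\eps)$. If $r=1$, then $\kappa(n,d)\ge1-2\eps$.
\end{lemma}
\begin{proof}
Fix an ordering and let $z_j=\one_{D_j}$. As $\X\in\mC$, the string $z$ always contains a $1$. Let $f$ be the position of the first. For the first claim, take $u_j=z_j$ and $l_j=2^{-j}(z_j-\sum_{i<j}z_i)$ in \eqref{eq:cert}. Then $\sum_jl_j=2^{-N}\sum_jz_j\ge2^{-N}$.

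For the other claims, cut $z$ into $r$ consecutive blocks of length at most $s$, and apply Lemma~\ref{lem:first} within each block. For $j$ in block $i$, let $A_j$ be a sum of $\frac14$-detectors, one for each earlier block and one for the part of block $i$ before $j$. Then $A_j=0$ for $j\le f$, and $A_j\ge3/4$ for $j>f$. So the polynomials
\[
l_j=16^{1-i}\,p_j\,(1-2A_j),\qquad u_j=p_j/(1-\eps)
\]
satisfy $l_j\le\one_{F_j}\le u_j$, and $\sum_ju_j\le r/(1-\eps)$.

Suppose $f$ is in block $i_0$. Earlier blocks contribute nothing to $\sum_jl_j$. In block $i_0+t$ we have $A_j\le t+1$, and hence $1-2A_j\ge-(2t+1)$. Therefore
\[
\sum_jl_j\ \ge\ 16^{1-i_0}\Bigl((1-\eps)-\eps-\sum_{t=1}^{r-i_0}(2t+1)16^{-t}\Bigr).
\]
The last sum is less than $1/4$, and it is empty if $r=1$. Both lower bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginals}]
We use Corollary~\ref{cor:reduce}. Lemma~\ref{lem:small} gives the second lower bound. It also gives $\ln(1/\kappa(n,k))=\Omega(1)$ for $k\le\sqrt n$, which together with Lemma~\ref{lem:cascade} gives the first.

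For the upper bounds, apply Lemma~\ref{lem:certify} with $d=k-1$. If $k$ is below a suitable constant, its first claim gives $\ln\Delta=O(n)$. Otherwise take $\eps=1/4$ and $s=\min(N,\Theta(k^2))$. In both cases $\ln\Delta=O(1+n/k^2)$. This suffices unless $k^2/n$ exceeds a large constant. In that case take $s=N$ and $\eps=e^{-\Omega(k^2/n)}$, which gives $\Delta\le(1-\eps)^{-1}(1-2\eps)^{-2}=1+O(\eps)$.
\end{proof}

\section{Unnormalized Weights}\label{sec:un}

The exponential gap arises because a normalized rule has to place a unit of mass somewhere. An anomaly score has no such obligation, and $w=0$ is sound. What remains is a conflict between soundness and completeness, and it has polynomial size.

\begin{theorem}\label{thm:un}
For $2\le k\le\sqrt n$ we have $\Dun(n,k)=\Theta(\sqrt n/k)$.
\end{theorem}

We need two lemmas, proved in Appendices~\ref{app:gap} and~\ref{app:proofs}. A \emph{literal} is a subset of a cube of the form $\{x_i=0\}$ or $\{x_i=1\}$.

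\begin{lemma}\label{lem:gap}
Let $k,K\ge2$ and $g\ge2Kk^2$ be integers. On $\{0,1\}^{2g}$, let $s$ and $t$ be the Hamming weights of the two halves of a string. There are a prior $P$ and targets $R_0\equiv_kR_1$, with true weights $w_0^*,w_1^*\le K^2$, such that:
\begin{enumerate}
\item every literal has probability $\Omega(1/g)$ under both targets;
\item $\E_P[s]=O(K^{-2})$ and $\E_{R_0}[t\,w_0^*]=O(1)$;
\item $s(x)R_1(x)\le K\,t(x)R_0(x)$ for all $x$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:un-upper}
For $2\le k\le\sqrt n$, every class of $n$ sets has a rule for $V_k$ whose output is always $9$-complete and $O(n/k^2)$-sound.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:un}]
For the upper bound, multiply the weights of Lemma~\ref{lem:un-upper} by $k/\sqrt n$.

For the lower bound, let $g=\lfloor n/2\rfloor$ and $K=\lfloor g/(2k^2)\rfloor$. If $K<2$, the bound $\Dun\ge1$ suffices. Otherwise use Lemma~\ref{lem:gap} with the sets $C_i=\{x_i=1\}$. A $B$-sandwiching rule returns the same $w$ for $R_0$ and $R_1$. Sum its completeness for $R_1$ over the first half of the coordinates, and apply Cauchy--Schwarz. Sum its soundness for $R_0$ over the second half. By items 1 and 2,
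\begin{equation}\label{eq:two}
\E_{R_1}[sw]\ge\frac{(\E_{R_1}[s])^2}{B\,\E_P[s]}=\Omega(K^2/B),\qquad\E_{R_0}[tw]\le B\,\E_{R_0}[tw_0^*]=O(B).
\end{equation}
Item 3 gives $\E_{R_1}[sw]\le K\,\E_{R_0}[tw]$. Hence $B^2=\Omega(K)=\Omega(n/k^2)$.
\end{proof}

\section{Arbitrary Statistics}\label{sec:any}

In this section $n$ is a sufficiently large multiple of $8$, the domain is $\{0,1\}^{n/2}$, and $\mC$ consists of the $n$ literals and $\X$. The space $V$ is arbitrary, and $m$ is its dimension. Its functions need not be Boolean or efficiently computable.

\begin{theorem}\label{thm:any}
There is a constant $c>0$ with the following property. If $V$ has a normalized $B$-sound rule, then:
\begin{enumerate}
\item $\log m=\Omega(\sqrt{n/\log B})$ when $2\le B\le2^{cn^{1/3}}$;
\item $\log m=\Omega(\sqrt{n\log(2/\eps)})$ when $B=1+\eps$ with $2^{-cn}\le\eps\le1$;
\item $V$ contains every function on $\X$ when $B=1$.
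\end{enumerate}
\end{theorem}

Since $\dim V_k\le(n+1)^k$, Theorem~\ref{thm:marginals} shows that the first two bounds are tight up to a factor $O(\log n)$.

\begin{theorem}\label{thm:tame}
There is a constant $c'$ with the following property. For $B\ge1$, call an instance \emph{tame} if $w^*\le c'B^4$ and $R(C)\ge1/(c'n)$ for all $C\in\mC$. If a normalized rule for $V$ is $B$-sandwiching on all tame instances, then $\log(mn)=\Omega(\sqrt n/B)$.
\end{theorem}

For comparison, fix a constant $B$ and run the algorithm of \cite{GRSW21} on a tame instance, with inverse polynomial accuracy parameters and exhaustive search as the weak learner. By their Theorems 4.6, 5.5 and 5.6, it returns normalized $(1+1/n)$-sandwiching weights. It uses the $R$-probabilities of only $\mathrm{poly}(n)$ adaptively chosen sets.

We prove both theorems by hiding the earlier examples in random coordinates, following Sherstov's pattern matrix method \cite{She11}. Let $\ell=n/4$. A \emph{pattern} is a map $\pi:\{0,1\}^{2\ell}\to\{0,1\}^\ell$ of the form $\pi(x)_i=x_{T(i)}\oplus b_i$, where $T(i)\in\{2i-1,2i\}$ and $b\in\{0,1\}^\ell$. For a distribution $R$ on $\{0,1\}^\ell$, let $R^\pi(x)=2^{-\ell}R(\pi(x))$.

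\begin{lemma}\label{lem:lift}
Let $R_1\equiv_k\dots\equiv_kR_r$ be distributions on $\{0,1\}^\ell$. There are a pattern $\pi$ and nonnegative measures $H_1,\dots,H_r$, all of the same mass $\zeta\le r\sqrt{2m2^{-k}}$, such that
\[
R_1^\pi+H_1\ \equiv_V\ \dots\ \equiv_V\ R_r^\pi+H_r.
\]
\end{lemma}
\begin{proof}
Densities, norms and Fourier coefficients refer to the uniform distribution. The density of $R_j^\pi-R_1^\pi$ is $f_j(x)=\sum_{|S|>k}\gamma_j(S)\chi_S(\pi(x))$, where $\chi_S$ is the parity character and $|\gamma_j(S)|\le2$. Choose $\pi$ uniformly at random. For any $\phi$ with $\|\phi\|_2=1$, averaging over $b$ removes the cross terms, so
\[
\E_\pi\langle f_j,\phi\rangle^2=\E_T\sum_{|S|>k}\gamma_j(S)^2\,\hat\phi(T(S))^2\ \le\ 4\cdot2^{-k-1}.
\]
The inequality holds because a given subset of $[2\ell]$ can equal $T(S)$ for at most one $S$, and then does so with probability $2^{-|S|}$.

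Let $h_j$ be the orthogonal projection of $f_j$ onto $V$. Summing over an orthonormal basis of $V$ gives $\E_\pi\|h_j\|_2^2\le2m2^{-k}$. So some $\pi$ has $\zeta:=\sum_j\|h_j\|_1\le r\sqrt{2m2^{-k}}$. Let $H_j$ have density $\sum_i|h_i|-h_j\ge0$. As $V$ contains the constants, $h_j$ has mean zero, and so $H_j$ has mass $\zeta$. Finally, $h_1=0$, so $(R_j^\pi+H_j)-(R_1^\pi+H_1)$ has density $f_j-h_j$. This is orthogonal to $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Apply Lemma~\ref{lem:lift} to the $\ell+1$ distributions that attain $\kappa(\ell,k)$, and divide the resulting measures by $1+\zeta$. Order the literals $\{\pi(x)_i=1\}$ and $\X$ as in that minimizer. Place the other literals afterwards, where their layers are empty. With Theorem~\ref{thm:exact}, this gives
\[
1/B\ \le\ \kappa(V)\ \le\ \kappa(\ell,k)+(\ell+1)^2\sqrt{2m2^{-k}}.
\]

For item 1, Lemma~\ref{lem:cascade} gives $k=\Omega(\sqrt{n/\log B})$ with $\kappa(\ell,k)\le1/(2B)$. Hence $m=\Omega(2^k/(B^2n^4))$. For item 2, there is $k=\Omega(\sqrt{n\log(2/\eps)})$ with $\kappa(\ell,k)\le1/(1+2\eps)$. This follows from Lemma~\ref{lem:small} if $\eps$ is below a small constant, and from Lemma~\ref{lem:cascade} otherwise. Hence $m=\Omega(2^k\eps^2/n^4)$. In both cases $m\ge2^{k/2}$ once $c$ is small and $n$ is large.

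For item 3, suppose some $\psi\ne0$ is orthogonal to $V$. Its normalized positive and negative parts give distributions $\mu_0\equiv_V\mu_1$ and a point $y$ with $\mu_0(y)>0=\mu_1(y)$. List first the literals that exclude $y$, and then $\X$, so that $\{y\}$ is a layer. Using $\mu_1$ there and $\mu_0$ elsewhere shows that $\kappa(V)<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tame}]
Let $g=n/8$ and $k=\lceil\log_2(mn^{24})\rceil$, and let $K=\lceil c_1B^2\rceil$ for a large constant $c_1$. It suffices to derive a contradiction from $g\ge2Kk^2$.

Take $P,R_0,R_1$ from Lemma~\ref{lem:gap}, and apply Lemma~\ref{lem:lift} to $R_0,R_1$. This gives $\pi,H_0,H_1$ with $\zeta\le n^{-10}$. Regard $s,t,w_0^*,w_1^*$ as functions of $x$ through $\pi$. With $\eta=n^{-5}$, define
\[
\tilde R_i=\frac{R_i^\pi+H_i}{1+\zeta}\quad(i=0,1),\qquad\tilde P=\frac{P^\pi+(H_0+H_1)/\eta}{1+2\zeta/\eta}.
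\]
We have $P^\pi\le2\tilde P$ and $H_i\le2\eta\tilde P$. So the true weights of $\tilde R_i$ are at most $2w_i^*+2\eta$, and both instances are tame for a suitable $c'$. Since $s,t,K\le n$, items 1 and 2 of Lemma~\ref{lem:gap} hold for $(\tilde P,\tilde R_0,\tilde R_1)$, with other absolute constants.

The rule returns the same $w$ for both targets, so \eqref{eq:two} holds for $\tilde R_0$ and $\tilde R_1$. Item 3 and $\E_{\tilde P}[w]=1$ now give
\[
\Omega(K^2/B)\le\E_{\tilde R_1}[sw]\le\E_{R_1^\pi}[sw]+2\eta n\le2K\,\E_{\tilde R_0}[tw]+1=O(KB).
\]
This is false when $c_1$ is large.
\end{proof}

\section{Other Related Work}\label{sec:related}

The closest negative results are the gap instances of \cite{GRSW21}, and those of \cite{GNR22} for attributing KL divergence to subpopulations. Both concern MaxEnt or algorithms equivalent to it. We know of no earlier bound on sandwiching that covers every rule based on a given summary. The degree in low-degree multicalibration \cite{GKSZ22} is a degree in the predictor. Our results show that it does not translate into low degree in the sets.

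In supervised learning, post-processing one multiaccurate predictor need not give even weak learning \cite{CGKR25}, whereas adaptive calls to a multiaccuracy oracle give multicalibration \cite{CGK26}. Lower bounds on the sample complexity of multicalibration \cite{CLNR26} come from sampling noise, and those for non-adaptive statistical queries \cite{DF19} use the tolerance of the oracle. Our statistics are exact.

Approximate inclusion-exclusion was developed in \cite{LN90,KLS96}, and an adaptive version is studied in \cite{IE26}. The threshold $\sqrt n$ and the rate $\exp(-k^2/n)$ in our results are inherited from this theory through Fact~\ref{fact:or}. Reading a dual polynomial as a pair of indistinguishable distributions is standard \cite{BIVW16}. The exponent $n/k^2$ is familiar from the weight of polynomial threshold functions for decision lists \cite{Bei94,KS06,PP22}. The geometrically weighted blocks in Lemma~\ref{lem:certify} follow Klivans and Servedio \cite{KS06}.

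\appendix

\section{Gap Instances with Bounded Weights}\label{app:gap}

We prove Lemma~\ref{lem:gap}. The first step expresses a unit difference of a polynomial through its values at multiples of $K$, with small coefficients. The nodes are a dilation of those in \v{S}palek's dual polynomial for OR \cite{Spa08}.

\begin{lemma}\label{lem:interp}
Let $k,K\ge2$ be integers and let $a\in\{1,-1\}$. There is a signed measure $\xi_a$ on $\{0,\dots,Kk^2\}$ such that $\int f\,d\xi_a=f(a)-f(0)$ for every polynomial $f$ of degree at most $k$, and
\[
\int d|\xi_a|=O(1/K),\qquad\int u\,d|\xi_a|(u)=O(1).
\]
\end{lemma}
\begin{proof}
Let $L_y$ be the Lagrange basis for the nodes $Y=\{2K\}\cup\{Kj^2:1\le j\le k\}$. Interpolating $(f(u)-f(0))/u$ and evaluating at $u=a$ shows that
\[
\xi_a=a\sum_{y\in Y}L_y(a)\,\frac{\pt_y-\pt_0}{y}
\]
has the required integrals. Both size bounds will follow from $\sum_y|L_y(a)|=O(1)$. We have
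\[
|L_y(a)|\le\prod_{y'\in Y}\Bigl(1+\frac1{y'}\Bigr)\cdot\prod_{y'\ne y}\Bigl|1-\frac y{y'}\Bigr|^{-1},
\]
and the first product is $O(1)$. For $y=2K$, the second product is $\prod_{j\le k}|1-2/j^2|^{-1}=O(1)$. For $y=Kj^2$, it equals
\[
\frac2{|j^2-2|}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\ \le\ \frac4{|j^2-2|},
\]
which is summable in $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
Define a signed measure $\xi$ on pairs $(s,t)$ by
\[
\int f\,d\xi=\iint\bigl(f(0,u+v)-f(u,u+v)\bigr)\,d\xi_1(u)\,d\xi_{-1}(v).
\]
It is supported on $0\le s\le t\le g$, and it satisfies $\int d|\xi|=O(K^{-2})$ and $\int t\,d|\xi|=O(1/K)$. If $f$ has total degree at most $k$, applying Lemma~\ref{lem:interp} in each variable gives
\[
\int f\,d\xi=f(1,1)+f(0,0)-f(1,0)-f(0,1).
\]
Write $\xi=\xi^+-\xi^-$ for the decomposition into positive and negative parts. Then the measures
\[
\pt_{(1,1)}+\pt_{(0,0)}+\xi^-\qquad\text{and}\qquad\pt_{(1,0)}+\pt_{(0,1)}+\xi^+
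\]
have the same moments up to degree $k$. In particular they have the same total mass, which is $\Theta(1)$. Normalize them, and draw a uniform string with the given pair of Hamming weights. Call the resulting distributions $\nu_1$ and $\nu_0$. Given $(s,t)$, the mean of a monomial of degree at most $k$ is a polynomial in $(s,t)$ of total degree at most $k$. Hence $\nu_1\equiv_k\nu_0$.

Let $R_1=\nu_1$ and $R_0=(1-1/K)\nu_0+\nu_1/K$. On the support of $R_0$, define
\[
\omega=\begin{cases}1&\text{if }s=0,\\ K&\text{if }1\le s\le t,\\ K^2&\text{if }(s,t)=(1,0),\end{cases}\qquad\qquad P=\frac{R_0}{Z\omega},\quad\text{where }Z=\E_{R_0}[1/\omega].
\]
Here $Z\le1$, and $Z=\Omega(1)$ because of the atom at $(0,1)$. Thus $w_0^*=Z\omega\le K^2$. Also $R_1\le KR_0$, and $s\le t$ on the support of $R_1$. These two facts give $w_1^*\le K^2$ and item 3. Item 1 follows from the atoms of $\nu_1$ at $(1,1)$ and $(0,0)$, together with $R_0\equiv_kR_1$.

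For item 2, let $I=\{1\le s\le t\}$. The mass of $R_0$ on $I$ comes from $\xi$, and from an atom of mass $O(1/K)$ at $(1,1)$. So $\E_{R_0}[t\one_I]=O(1/K)$. Therefore
\[
\E_P[s]\le\frac{K^{-2}+K^{-1}\E_{R_0}[t\one_I]}Z=O(K^{-2}),\qquad\E_{R_0}[tw_0^*]\le\E_{R_0}[t]+K\,\E_{R_0}[t\one_I]=O(1).\qedhere
\]
\end{proof}

\section{Sandwiching for Unnormalized Weights}\label{app:proofs}

We prove Lemma~\ref{lem:un-upper}. Let $d=\lfloor k/2\rfloor$ and $\tau=N/d^2$, so that $1\le\tau=O(n/k^2)$.

\begin{lemma}\label{lem:cheb}
There is a polynomial $q$ of degree at most $d-1$ such that $\frac\tau{z+\tau}\le q(z)\le\frac{2\tau}{z+\tau}$ for all $z\in[0,N]$.
\end{lemma}
\begin{proof}
Let $\mathsf T_d$ be the Chebyshev polynomial, and put $f(z)=\mathsf T_d(1-2z/N)/\mathsf T_d(1+2\tau/N)$. Since $\mathsf T_d(1+u)\ge1+d^2u$ for $u\ge0$, we have $|f|\le1/3$ on $[0,N]$. Since $f(-\tau)=1$, the function $q(z)=\frac32\tau(1-f(z))/(z+\tau)$ is a polynomial, and it satisfies the bounds.
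\end{proof}

Fix $P$ and a summary, and let $\mK$ be the polytope of consistent targets. The values $R(C)$ are the same throughout $\mK$, and we discard the sets with $R(C)=0$. Put
\[
\rho_C=\frac{R(C)}{P(C)}>0,\qquad U_D=\min_{R\in\mK}\E_P[\one_D(R/P)^2]>0,
\]
and let $\hat R_D$ attain this minimum. Given nonnegative coefficients $(a_C)$ and $(b_D)$, define
\[
\sigma_C=a_C\rho_C^2,\qquad S=\sum_C\sigma_C\one_C,\qquad h=\sum_Db_D\one_D,\qquad L=\E_P[S],\qquad U=\sum_Db_DU_D.
\]
Note that $L=\sum_Ca_C\rho_CR(C)$. Let $\mathrm{Bad}_C=\{x\in C:h(x)\rho_C^2>S(x)\}$. These are the points of $C$ at which the weight $\rho_C$ would cost too much soundness.

\begin{lemma}\label{lem:bad}
For any targets $R_C\in\mK$, we have $\sum_Ca_C\rho_CR_C(\mathrm{Bad}_C)\le168\,\tau\sqrt{LU}$.
\end{lemma}
\begin{proof}
We cover $\mathrm{Bad}_C$ by polynomials, which lets us replace $R_C$ by the targets $\hat R_D$. Below, $C$ and $C'$ range over sets with $a_C,a_{C'}>0$, and $D$ ranges over sets with $b_D>0$. For $T>0$, consider the linear forms
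\[
z_C=\sum_{C'}\min(1,\sigma_{C'}/\sigma_C)\one_{C'},\qquad y_T=\sum_D\min(1,b_D/T)\one_D.
\]
They take values in $[0,N]$, and $1\le z_C\le S/\sigma_C$ on $C$. For a given $C$, write $T_j=2^ja_C$ and define
\[
p_{CD}=6\sum_{0\le j\le\log_2N}q(2^{-j}z_C)\;q(y_{T_j})\;\min(1,b_D/T_j).
\]
This is a nonnegative polynomial of degree at most $k-2$.

{\bf Covering: } Let $x\in\mathrm{Bad}_C$, and choose $j$ with $2^j\le z_C<2^{j+1}$. Then $h>S/\rho_C^2\ge a_Cz_C\ge T_j$, so $y_{T_j}\ge1$. Lemma~\ref{lem:cheb} gives $q(2^{-j}z_C)\ge1/3$ and $y_{T_j}q(y_{T_j})\ge1/2$. Hence $\sum_D\one_Dp_{CD}\ge1$ on $\mathrm{Bad}_C$.

Let $g_D=\sum_Ca_C\rho_C\one_Cp_{CD}$. For a vector $v$ indexed by $D$, let $\|v\|_x^2=\sum_{D\ni x}v_D^2/b_D$. The polynomial $\one_C\one_Dp_{CD}$ has degree at most $k$, so it has the same mean under $R_C$ and $\hat R_D$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\sum_Ca_C\rho_CR_C(\mathrm{Bad}_C)\ \le\ \sum_D\E_{\hat R_D}[\one_Dg_D]\ \le\ \sqrt{U}\,\bigl(\E_{x\sim P}\|g(x)\|_x^2\bigr)^{1/2}.
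\end{equation}

{\bf Bounding the norm: } Fix $x$. Since $\min(1,b/T)^2/b\le\min(1,b/T)/T$, the vector with entries $q(y_T)\min(1,b_D/T)$ has norm at most
\[
\frac{2\tau}{y_T+\tau}\sqrt{\frac{y_T}T}\ \le\ \sqrt{\frac\tau T}.
\]
For $z>0$, splitting the sum at $2^j=z/\tau$ gives
\[
\sum_j2^{-j/2}q(2^{-j}z)\ \le\ 2\sum_j\min\bigl(2^{-j/2},\,2^{j/2}\tau/z\bigr)\ \le\ 14\sqrt{\tau/z}.
\]
So for $C\ni x$, the triangle inequality gives $\|(p_{CD})_D\|_x\le84\tau/\sqrt{a_Cz_C}$. Applying it again,
\[
\|g(x)\|_x\le84\,\tau\sum_{C\ni x}\frac{\sigma_C}{\sqrt{\sigma_Cz_C}}.
\]
List the sets containing $x$ in increasing order of $\sigma_C$, and let $s_i$ be the sum of the first $i$ values. The $i$th set has $\sigma_Cz_C\ge s_i$. The last sum is therefore at most $\sum_i(s_i-s_{i-1})/\sqrt{s_i}\le2\sqrt{S(x)}$. Substituting into \eqref{eq:cs} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:un-upper}]
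We claim that some $w\ge0$ satisfies
\begin{equation}\label{eq:system}
\E_R[\one_Cw]>\rho_CR(C)/9,\qquad\E_P[\one_Dw^2]<(168\tau)^2U_D
\end{equation}
for all $C$, all $D$ and all vertices $R$ of $\mK$. Such a $w$ is $9$-complete for every $R\in\mK$ by linearity, and $168\tau$-sound by Cauchy--Schwarz. The system depends only on $P$ and the summary, so this defines the required rule.

If finitely many strict convex inequalities $f_i<0$ have no common solution in a convex set, then a nontrivial nonnegative combination of the $f_i$ is nonnegative on that set \cite{FGH57}. Suppose \eqref{eq:system} has no solution. After averaging the vertices attached to each $C$, we obtain coefficients $a_C,b_D\ge0$ with $L+U>0$, and targets $R_C\in\mK$, such that
\begin{equation}\label{eq:alt}
\sum_Ca_C\E_{R_C}[\one_Cw]-\E_P[hw^2]\ \le\ L/9-(168\tau)^2U\qquad\text{for all }w\ge0.
\end{equation}

Take $w(x)=\frac12\max\{\rho_C:x\in C\setminus\mathrm{Bad}_C\}$, with $w(x)=0$ if there is no such $C$. Then $hw^2\le S/4$ everywhere, and $w\ge\rho_C/2$ on $C\setminus\mathrm{Bad}_C$. By Lemma~\ref{lem:bad}, the left side of \eqref{eq:alt} is at least
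\[
\frac{L-168\tau\sqrt{LU}}2-\frac L4\ \ge\ \frac L8-\frac{(168\tau)^2U}2.
\]
Since $L+U>0$, this exceeds the right side of \eqref{eq:alt}, which is a contradiction.
\end{proof}

\end{document}
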